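# On the cost of adding constraints one at a time under a metric condition on sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider closed sets for which the metric condition of Durea, Maxim and Strugariu holds between every finite intersection and every further set, with one constant $\mu\ge1$ and on one neighborhood of a common point. In dimension $n$ we prove an error bound with constant $\exp(Cn^2\ln^3(1+\mu))$, for any number of sets and without convexity. Examples in Euclidean $\mathbb R^n$ show that this exponent is optimal up to an absolute factor, for all $n$ and $\mu$. For $m$ sets in Hilbert spaces of unrestricted dimension, the worst constant lies between $\rho^{m-1}$ and $4m\rho^{m-1}$, where $\rho^2=\mu^2+\frac12+\sqrt{\mu^2-\frac34}$. The finite dimensional results give corresponding upper and lower bounds for exact penalty parameters.

**Keywords:** metric conditions · linear regularity · error bounds · exact penalization

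**Mathematics Subject Classification (2020):** 49J53 · 90C31 · 90C46

## 1 Introduction and preliminaries

Our question comes from the work of Durea, Maxim and Strugariu [6]. To add a constraint set $B$ to a feasible set $A$, they require that

$$d(x,A\cap B)\le\mu\, d(x,B)\quad\text{for all }x\in A\text{ near }\bar x. \tag{1.1}$$

From this they obtain tangent cone formulas, exact penalties and estimates of multipliers. They apply the condition repeatedly in [6, Corollary 3.8], and they stress the value of small constants in [6, Remark 4.7]. However, each application of their estimates multiplies the previous constant by $1+\mu$. We ask how far this accumulation can be reduced.

If (1.1) is known along only one ordering of the constraints, a simple example shows that no reduction is possible. We therefore assume it along every ordering, and we look for the best $K$ in the local error bound

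$$d\Big(x,\bigcap_jM_j\Big)\le K\sup_j d(x,M_j). \tag{1.2}$$

Our main result is that, for arbitrary closed sets in Euclidean $\mathbb R^n$, the worst value of $K$ over families of all sizes is finite and satisfies

$$c\,n^2\ln^3(1+\mu)\le\ln K\le C\,n^2\ln^3(1+\mu)\qquad(n\ge1,\ \mu\ge1),$$

where $c,C>0$ are absolute constants. Thus the accumulation stops, but only after the equivalent of about $n^2\ln^2(1+\mu)$ additions. The worst constant is superpolynomial in $\mu$ already on the real line, and it is superexponential in $n$ already for $\mu=1$.

Property (1.2) is known as linear regularity, subtransversality or the metric inequality; see [9] for a survey. Regularity of all subfamilies is called innate regularity [2, Definition 5.9], and our assumption is a local quantitative form of it. For hyperplanes through the origin it is the $\delta$-distance property of the normals [4], with $\delta=1/\mu$ (see also [7]). In that case, choosing a basis among the normals gives $K\le n\mu$. For convex sets, Helly's theorem reduces (1.2) to $n+1$ sets and gives $K\le2(1+\mu)^n$. Infinite convex systems are studied in [11]. Neither reduction applies to general closed sets, and we know of no earlier bound for them that is independent of their number. Our examples show that the convex estimate does fail for them.

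The paper is organized as follows. The second section treats a prescribed ordering and formulates our assumption. The third section proves the upper bound, and the fourth constructs the matching examples. In the fifth section we drop the restriction on the dimension and find the exact exponential growth rate in the number of sets for Hilbert spaces. Section six gives consequences in optimization, and some remarks end the paper.

All spaces are real. We denote by $D(x,r)$ the closed ball of center $x$ and radius $r$, and we put $d(x,\emptyset)=+\infty$. For a nonempty family $(M_j)_{j\in\Lambda}$ of nonempty closed subsets of a normed space $X$, we write

$$M_I=\bigcap_{i\in I}M_i,\qquad M_\emptyset=X,\qquad M=M_\Lambda,\qquad \varphi(x)=\sup_{j\in\Lambda}d(x,M_j).$$

The symbols $F_I$ and $F$ have the same meaning for a family $(F_j)$.

We use three standard facts.

* By comparison of volumes, the unit ball of an $n$-dimensional normed space can be covered by at most $(1+2/\varepsilon)^n$ closed balls of radius $\varepsilon$. It also contains at least $\varepsilon^{-n}$ points at mutual distances at least $\varepsilon$.
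* For points $\xi_v$ of a Euclidean space, the Gaussian matrix $(4^{-\|\xi_v-\xi_w\|^2})_{v,w}$ is positive semidefinite [13].
* For every $\varepsilon>0$ there is $C_\varepsilon$ such that any $N\ge2$ unit vectors of a Hilbert space can be replaced by unit vectors of $\mathbb R^d$, for any $d\ge C_\varepsilon\ln N$, with each inner product changed by at most $\varepsilon$. This is the Johnson–Lindenstrauss lemma [8], followed by normalization.

## 2 Adding constraints one after another

Let $\bar x\in M_1\cap\dots\cap M_m$ and $\mu\ge1$. Suppose that (1.1) holds for $A=M_1\cap\dots\cap M_k$ and $B=M_{k+1}$, for every $1\le k<m$. By [6, Remark 3.4],

$$d(x,A\cap B)\le(1+\mu)d(x,A)+\mu d(x,B)$$

for all $x$ near $\bar x$. By induction,

$$d(x,M)\le\big(2(1+\mu)^{m-1}-1\big)\varphi(x)\quad\text{near }\bar x. \tag{2.1}$$

Our examples are built from finite sets. The next lemma turns them into local examples with the same constants.

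**Lemma 2.1** *Let $(F_j)_{j\in\Lambda}$ be a finite family of finite subsets of $X$, with $F\neq\emptyset$ and $0\notin F$. There are compact sets $M_j\ni0$ and points $x_i\to0$ such that*

$$d(x_i,M_I)=2^{-i}d(0,F_I)\quad\text{for all nonempty }I\subset\Lambda.$$

*Moreover, whenever $\mu\geq 1$ and $d(\cdot,F_I\cap F_j)\le\mu d(\cdot,F_j)$ on $F_I$, one has $d(\cdot,M_I\cap M_j)\le\mu d(\cdot,M_j)$ on $M_I$.*

**Proof.** Fix $p\in F$ and $R>0$ such that $D(p,R)$ contains $0$ and all the sets $F_j$. Take any $e$ with $\|e\|=8R$, and put

$$\Phi_i(y)=2^{-i}(e+y-p),\qquad M_j=\{0\}\cup\bigcup_{i\ge0}\Phi_i(F_j),\qquad x_i=\Phi_i(0).$$

The ball $\Phi_i(D(p,R))$ has diameter $2R\,2^{-i}$, and the norms of its points lie between $7R\,2^{-i}$ and $9R\,2^{-i}$. Its distance to the origin and to the other such balls is therefore at least $\frac52R\,2^{-i}$. Hence $d(\Phi_i(y),M_I)=2^{-i}d(y,F_I)$ for $y\in D(p,R)$ and $I\ne\emptyset$. Both assertions follow, since the last inequality is trivial at the origin and for $I=\emptyset$. □

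**Example 2.2** In $\mathbb R$, let $q_k=2(1+\mu)^{k-1}-1$ and

$$F_1=\{q_1,\dots,q_m\},\qquad F_k=\{-1,q_k,\dots,q_m\}\quad(2\le k\le m).$$

The only point of $F_1\cap\dots\cap F_k$ outside $F_{k+1}$ is $q_k$, and

$$q_{k+1}-q_k=\mu(q_k+1)=\mu d(q_k,F_{k+1}).$$

Also, $d(0,F_k)=1$ for every $k$, while $d(0,F)=q_m$. By Lemma 2.1, the constant in (2.1) cannot be lowered, even on the line.

Any improvement must therefore use more than one ordering.

**Definition 2.3** *Let $\mu\ge1$. The family $(M_j)_{j\in\Lambda}$ is $\mu$-incremental on $U\subset X$ if, for every finite $I\subset\Lambda$, every $j\in\Lambda$ and every $y\in U\cap M_I$,*

$$d(y,M_I\cap M_j)\le\mu\, d(y,M_j). \tag{2.2}$$

## 3 A bound independent of the number of sets

We shall add the constraints in random order, a device familiar from linear programming [14]. The number of expensive additions is controlled by a form of the Occam's razor argument [3].

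**Lemma 3.1** *Let $(j_1,\dots,j_p)$ be a uniformly random ordering of a nonempty finite set $J$, and let $\mathcal V$ be a collection of at most $N$ subsets of $J$. For $0\le t<p$, suppose that $V_t\in\mathcal V$ is determined by $j_1,\dots,j_t$ and contains none of them. Then*

$$\mathbb E\,\big|\{t\mid j_{t+1}\in V_t\}\big|\le1+2(1+\ln p)\ln N.$$

**Proof.** A fixed set $V$ avoids $j_1,\dots,j_t$ with probability at most $(1-|V|/p)^t\le\exp(-t|V|/p)$. Summing over $\mathcal V$ gives $\mathbb E\exp(t|V_t|/p)\le N$. By Jensen's inequality, $\mathbb E|V_t|\le(p/t)\ln N$ for $t\ge1$. Hence

$$\mathbb P(j_{t+1}\in V_t)=\frac{\mathbb E|V_t|}{p-t}\le\Big(\frac1t+\frac1{p-t}\Big)\ln N.$$

Sum over $1\le t<p$, and add $1$ for $t=0$. □

**Theorem 3.2** *There is an absolute constant $C$ with the following property. Let $X$ be a normed space of dimension $n\geq1$. Let $(M_j)_{j\in\Lambda}$ be a finite or infinite family of closed sets which is $\mu$-incremental on a neighborhood of $\bar x\in M$. Then, for all $x$ near $\bar x$,*

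$$d(x,M)\le\exp\big(Cn^2\ln^3(1+\mu)\big)\sup_{j\in\Lambda}d(x,M_j).$$

**Proof.** Put

$$b=1+\mu,\qquad H=n\ln b,\qquad L=\lceil10^6H^2\rceil,\qquad G=5H+\ln L.$$

Since $H\ge\ln2$, we have $L\le2\cdot10^6H^2$ and $3\le G\le28H$. In particular, $384G^2\le L$.

It suffices to prove that $d(x,M)\le b^L\varphi(x)$, and we may assume $\varphi(x)>0$. Since $\varphi(x)\le\|x-\bar x\|$, condition (2.2) holds on $D(x,b^L\varphi(x))$ when $x$ is close to $\bar x$. After a translation and a dilation, we have $x=0$ and $\varphi(0)=1$. Set

$$h(y)=1+\|y\|,\qquad\Omega=\{y\mid h(y)\le b^L\}.$$

Then $\varphi\le h$, and (2.2) holds on the compact set $\Omega$. We must show that $M$ meets $\Omega$.

*Step 1: partitions.* Let $k\ge1$. For $1\le l\le L$, the shell $\{b^{l-1}\le h\le b^l\}$ can be covered by at most $(1+4b^{k+1})^n$ balls of diameter $b^{l-1-k}$. Since $2+4b^{k+1}\le b^{5k}$, we obtain a partition $\mathcal P_k$ of $\Omega$ such that

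$$|\mathcal P_k|+1\le\exp(kG),\qquad \operatorname{diam}Q\le b^{-k}h(y)\quad(y\in Q\in\mathcal P_k). \tag{3.1}$$

*Step 2: finite subfamilies.* Let $s\ge1$. For each cell of $\mathcal P_s$ which is disjoint from some $M_j$, select one such index $j$. Call the resulting set $J_s$, so that $|J_s|\le\exp(sG)$. Put $J_0=\emptyset$. A cell of $\mathcal P_s$ which meets $M_{J_s}$ must meet every $M_j$. Therefore

$$\varphi(y)\le b^{-s}h(y)\quad\text{for }y\in\Omega\cap M_{J_s}, \tag{3.2}$$

and this also holds for $s=0$.

*Step 3: passing from $J_{s-1}$ to $J_s$.* Let $y\in\Omega\cap M_{J_{s-1}}$. We claim that there is $y'\in M_{J_s}\cup(X\setminus\Omega)$ with

$$\log_bh(y')\le\log_bh(y)+\theta_s,\qquad\theta_s:=24G^2s\sum_{k\ge s}k2^{-k}. \tag{3.3}$$

If $J_s=\emptyset$, take $y'=y$. Otherwise, order $J_s$ at random as $j_1,\dots,j_p$ and put $z_0=y$. If $z_t\in\Omega$, let $z_{t+1}$ be a point of $M_{J_{s-1}\cup\{j_1,\dots,j_{t+1}\}}$ nearest to $z_t$, selected by a fixed rule, and put

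$$\xi_t=d(z_t,M_{j_{t+1}})/h(z_t).$$

If $z_t\notin\Omega$, put $z_{t+1}=z_t$ and $\xi_t=0$. By (2.2), these points exist and

$$h(z_{t+1})\le(1+\mu\xi_t)h(z_t).$$

By (3.2), $\xi_t\le b^{1-s}$. Moreover, $z_p\in M_{J_s}\cup(X\setminus\Omega)$.

Fix $k\ge s$. If $z_t$ lies in $Q\in\mathcal P_k$, put $V_t=\{j\in J_s\mid M_j\cap Q=\emptyset\}$. If $z_t\notin\Omega$, put $V_t=\emptyset$. These sets satisfy the assumptions of Lemma 3.1 with $N=\exp(kG)$. By (3.1), the inequality $\xi_t>b^{-k}$ implies $j_{t+1}\in V_t$. Thus

$$\mathbb E\,\big|\{t\mid\xi_t>b^{-k}\}\big|\le1+2(1+sG)kG\le3skG^2.$$

Each nonzero $\xi_t$ lies in an interval $(b^{-k},b^{1-k}]$ with $k\ge s$. On this interval $\log_b(1+\mu\xi)\le2^{3-k}$, because the left side is at most $1$ for $k=1$ and at most $b^{2-k}/\ln2$ for $k\ge2$. It follows that

$$\mathbb E\log_b\frac{h(z_p)}{h(y)}\le\sum_{k\ge s}2^{3-k}\cdot3skG^2=\theta_s.$$

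Some ordering therefore gives (3.3) with $y'=z_p$.

*Step 4: conclusion.* We have

$$\sum_{s\ge1}\theta_s=12G^2\sum_{k\ge1}k^2(k+1)2^{-k}=384G^2\le L.$$

Start from $y_0=0$ and apply Step 3 repeatedly. At each stage $\log_bh(y_s)\le L$, so $y_s\in\Omega$, and hence $y_s\in M_{J_s}$. By (3.2), $\varphi(y_s)\le b^{L-s}\to0$. Any cluster point of $(y_s)$ belongs to $M\cap\Omega$. □

## 4 Sharpness of the bound

We need a system in which a point can answer a long sequence of added constraints while moving steadily outwards. It must do so with few distinct positions, since these have to be well separated in $\mathbb R^n$.

The combinatorial part of this task is the adversary's problem in online set cover, for which Alon et al. [1] gave a construction with a doubly logarithmic loss. We need a version without that loss, and with enough structure for a Euclidean realization with $\mu=1$. We therefore give the construction in full.

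Fix an integer $k\ge1$ and consider words over the alphabet $\{1,2,3,4\}$. For a set $T$ of words, let $\pi(T)$ be the number of distinct nonempty prefixes of its words, including the words themselves. For $0\le g<k$, a *frame of generation $g$* is a set $T$ of $2k$ words of length $k+g$ with $\pi(T)\le6k$. The first $2k$ words of length $k$, in lexicographic order, form a frame $T_0$, because

$$\pi(T_0)=\sum_{i=0}^{k-1}\lceil2k/4^i\rceil\le k+8k/3.$$

**Lemma 4.1** *(i) There are at most $2^{24k+4}$ frames.*

*(ii) Let $T$ be a frame of generation $g<k-1$, and let $E\subset T$ have $k$ elements. Then some frame of generation $g+1$ consists of one-letter extensions of words of $E$.*

**Proof.** (i) List the prefixes of a frame, including the empty one, first by length and then lexicographically. For each of them, record which of its four one-letter extensions are again prefixes. This record, padded with zeros to $4(6k+1)$ bits, determines the frame.

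(ii) The $4k$ one-letter extensions of the words of $E$ have at most $10k$ nonempty prefixes. Split these extensions into lexicographic halves $T'$ and $T''$. A prefix which occurs in both halves is a prefix of the last word of $T'$, so there are at most $2k$ nonempty ones. Hence $\pi(T')+\pi(T'')\le12k$, and one of the halves is a frame. □

A *state* is either a pair $(T,E)$, where $T$ is a frame, $E\subset T$ and $|E|\ge k$, or an additional symbol $\omega$. There are at most $2^{26k+4}+1\le2^{32k}$ states. Their *levels* are

$$l(T,E)=g(k+1)+2k-|E|,\qquad l(\omega)=k(k+1),$$

where $g$ is the generation of $T$.

The constraints are indexed by the set $\Lambda$ of all $16^k$ words of length $2k$. Let $A(T,E)$ consist of the words of $\Lambda$ which have a prefix in $E$, and let $A(\omega)=\emptyset$. The set $A(v)$ will be the set of constraints violated at the state $v$. It is empty only for $v=\omega$.

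Call $v=(T,E)$ *terminal* if $|E|=k$. If such a state has generation $g<k-1$, fix a frame $T^+$ given by Lemma 4.1 (ii) and put $v^+=(T^+,T^+)$. If $g=k-1$, put $v^+=\omega$. In both cases, $A(v^+)\subset A(v)$ and $l(v^+)=l(v)+1$.

For $j\in A(v)$, we define the *reply* of $v$ to $j$, and its type, as follows.

* Type 1: $v$ is terminal and $j\notin A(v^+)$. The reply is $v^+$.
* Type 2: $v=(T,E)$ is not terminal. The reply is obtained by deleting from $E$ the prefix of $j$.
* Type 3: $v$ is terminal and $j\in A(v^+)$. The reply is the type 2 reply of $v^+$ to $j$.

The reply $w$ always satisfies

$$A(w)\subset A(v)\setminus\{j\},\qquad l(w)-l(v)\in\{1,2\}. \tag{4.1}$$

Given distinct points $p_v$, one for each state, define

$$F_j=\{p_v\mid j\notin A(v)\}\qquad(j\in\Lambda). \tag{4.2}$$

Then $F=\{p_\omega\}$. By (4.1), if $p_v\in F_I\setminus F_j$ and $w$ is the reply of $v$ to $j$, then $p_w\in F_I\cap F_j$.

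**Proposition 4.2** *There are absolute constants $C_0$ and $\lambda_0>1$ with the following property. Suppose that one of the following holds:*

*(i) $X$ is an $n$-dimensional normed space, $\mu\ge6^4$, $\mu^n\ge2^{128k}$ and $\lambda=\mu^{1/4}$;*

*(ii) $X$ is Euclidean $\mathbb R^n$, $n\ge C_0k$, $\mu=1$ and $\lambda=\lambda_0$.*

*Then there are distinct points $p_v\in X$, with $\lambda^{l(v)}\le\|p_v\|\le3\lambda^{l(v)}$, for which the family (4.2) is $\mu$-incremental on $X$.*

**Proof.** (i) Since $\lambda^n\ge2^{32k}$, we can choose points $a_v$ in the unit ball at mutual distances at least $1/\lambda$. Fix a unit vector $e$ and put $p_v=\lambda^{l(v)}(2e+a_v)$.

Every other point $p_{v'}$ is at distance at least $\lambda^{l(v)-1}$ from $p_v$. On the same level this follows from the choice of the $a_v$. On different levels it follows by comparing norms, since $\lambda\ge6$. On the other hand, a reply $w$ satisfies

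$$\|p_v-p_w\|\le6\lambda^{l(v)+2}\le\mu\lambda^{l(v)-1}.$$

This proves (2.2).

(ii) Given $j\in A(v)$, call a state $w'$ a *rival* if $j\notin A(w')$ and $A(w')\not\subset A(v)$. We shall place the reply strictly closer to $p_v$ than every rival. Then every point of $F_j$ nearest to $p_v$ belongs to all the sets which contain $p_v$. This gives (2.2) with $\mu=1$.

We first group the states into overlapping blocks. The block of a frame $T$ has the states $(T,E)$ as its *inner* members, and the terminal states $v$ with $v^+=(T,T)$ as its *outer* members. One more block has the inner member $\omega$ and the outer members $v$ with $v^+=\omega$. Each state is inner in exactly one block, and outer in at most one other.

Within a block, take orthonormal vectors $e_a$ for $a\in T$, and $e_v$ for the outer members $v$. Set

$$\xi_{(T,E)}=\sqrt2\sum_{a\in T\setminus E}e_a,\qquad\xi_\omega=0,\qquad\xi_v=e_v\ \text{ for outer }v.$$

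Put $\Delta(v,w)=\|\xi_v-\xi_w\|^2$, which is at least $1$ for $v\ne w$.

Let $w$ be the reply of $v$ to $j$, and let $r$ be its type. Then $\Delta(v,w)=r$ in a common block. We claim that a rival $w'$ has $\Delta(v,w')\ge r+1$ in every block which it shares with $v$.

* Suppose that $v=(T,E)$ is inner. All outer members violate $j$, so $w'=(T,E')$. Neither of $E,E'$ contains the other, whence $\Delta(v,w')\ge4$.
* Suppose that $v$ is outer. Every inner member $z$ has $A(z)\subset A(v)$, so $w'$ is outer and $\Delta(v,w')=2$. Since $A(v^+)\subset A(w')$, we have $j\notin A(v^+)$, and so $r=1$.

For each block, represent the matrix $4^{-\Delta}$ as the Gram matrix of unit vectors, using orthogonal spaces for different blocks. Give each state which belongs to only one block a second unit vector, orthogonal to all the others. Let $u_v$ be the sum of the two vectors of $v$, divided by $\sqrt2$. The $u_v$ are unit vectors and, for $v\ne z$,

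$$\langle u_v,u_z\rangle=\frac12\sum_{\text{blocks containing }v,z}4^{-\Delta(v,z)}\le\frac14.$$

For the reply $w$ and any rival $w'$, the claim gives

$$\langle u_v,u_w\rangle-\langle u_v,u_{w'}\rangle\ge\tfrac12\,4^{-r}-4^{-r-1}\ge2^{-8}.$$

Apply the Johnson–Lindenstrauss lemma with $\varepsilon=2^{-10}$. For a suitable absolute $C_0$, we may then assume that the $u_v$ are distinct unit vectors of $\mathbb R^{n-1}$, and that the last difference is at least $\gamma:=2^{-9}$.

Let $\eta=\gamma/4$, and fix $\lambda_0>1$ such that $(\lambda_0^2-1)^2+4\eta(\lambda_0^2-1)<\eta\gamma$. Define

$$p_v=\lambda_0^{l(v)}\big(\sqrt{1-\eta},\sqrt\eta\,u_v\big)\in\mathbb R^n.$$

Write $\alpha=1-\langle u_v,u_w\rangle$ and $\beta=1-\langle u_v,u_{w'}\rangle$, so that $\alpha\geq0$ and $\alpha+\gamma\le\beta\le2$. Using the distance from $p_v$ to the line $\mathbb Rp_{w'}$, we get

$$\frac{\|p_v-p_{w'}\|^2}{\|p_v\|^2}\ge1-(1-\eta\beta)^2\ge2\eta\alpha+\eta\gamma.$$

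By (4.1), for some $\tau\in\{\lambda_0,\lambda_0^2\}$,

$$\frac{\|p_v-p_w\|^2}{\|p_v\|^2}=(\tau-1)^2+2\tau\eta\alpha<2\eta\alpha+\eta\gamma.$$

Thus the reply is strictly closer than every rival. □

**Theorem 4.3** *There is an absolute constant $c>0$ with the following property. Let $n\ge1$ and $\mu\ge1$. In Euclidean $\mathbb R^n$ there are a finite family of compact sets $M_j\ni0$, which is $\mu$-incremental on the whole space, and points $x_i\notin M$ with $x_i\to0$, such that*

$$d(x_i,M)\ge\exp\big(c\,n^2\ln^3(1+\mu)\big)\sum_jd(x_i,M_j).$$

*If $\mu\ge6^4$, the same holds in every normed space of dimension $n$.*

**Proof.** By Lemma 2.1, it suffices to find a finite $\mu$-incremental family of finite sets with a common point for which the ratio $d(0,F)/\sum_jd(0,F_j)$ has the required size. Put again $b=1+\mu$ and $H=n\ln b$.

In Proposition 4.2, each $F_j$ contains a point of level at most $1$, corresponding to $(T_0,T_0)$ or to its reply to $j$. Hence

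$$\frac{d(0,F)}{\sum_jd(0,F_j)}\ge\frac{\lambda^{k(k+1)}}{3\lambda\cdot16^k}\ge\lambda^{k^2/2}\quad\text{for }k\ge k_0.$$

Here $k_0$ is absolute, because $\lambda\ge\min\{6,\lambda_0\}$.

If $\mu\ge6^4$, use case (i) with $k=\lfloor n\log_2\mu/128\rfloor$. If $\mu<6^4$, use case (ii) with $k=\lfloor n/C_0\rfloor$. In the latter case $\ln b<8$, and a $1$-incremental family is also $\mu$-incremental. So there are absolute constants $H_0,c_1>0$ such that, in both cases, $H\ge H_0$ implies

$$k\ge\max\{k_0,c_1H\},\qquad\ln\lambda\ge c_1\ln b.$$

The ratio is then at least $\exp(\frac12c_1^3H^2\ln b)$.

If $H<H_0$, fix a unit vector $e$ and take $F_1=\{e,(2\mu+1)e,-(2\mu+1)e\}$ and $F_2=-F_1$. This pair is $\mu$-incremental, and its ratio is

$$\mu+\tfrac12\ge\sqrt b\ge\exp\big(H^2\ln b/(2H_0^2)\big).$$

Since $H^2\ln b=n^2\ln^3(1+\mu)$, the proof is complete. □

## 5 The case of a Hilbert space

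When the dimension is unrestricted, the growth in the number of sets remains exponential. In Hilbert spaces, the freedom to choose the ordering lowers its base. Put

$$t=\frac{1+\sqrt{4\mu^2-3}}2,\qquad\rho=\sqrt{1+t^2}.$$

Then $\mu^2=t^2-t+1$ and $\rho^2=\mu^2+t$. In particular, $\sqrt2\le\rho<1+\mu$.

The averaging over branches used below is in the spirit of Markov convexity [10].

**Theorem 5.1** *Let $m\ge2$ and $\mu\ge1$.*

*(i) If $m$ closed subsets of a Hilbert space form a $\mu$-incremental family on a neighborhood of $\bar x\in M$, then $d(x,M)\le4m\rho^{m-1}\varphi(x)$ for all $x$ near $\bar x$.*

*(ii) In a Euclidean space of sufficiently large dimension there are $m$ compact sets containing $0$, which form a $\mu$-incremental family on the whole space, and points $x_i\notin M$ with $x_i\to0$ and $d(x_i,M)\ge\rho^{m-1}\varphi(x_i)$.*

**Proof.** Throughout, $\sigma$ and $\tau$ denote sequences of distinct indices from $\{1,\dots,m\}$.

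(i) Since nearest points need not exist, fix $\nu\in(\mu,\mu+1)$. Until the last line of this part, $t>1$ and $\rho$ are computed from $\nu$.

Put $p_\emptyset=x$, and choose $p_j\in M_j$ with $\|p_j-x\|\le(\nu/\mu)d(x,M_j)$. Then use (2.2) to choose, recursively, points $p_\sigma\in M_\sigma$ with

$$\|p_{\sigma j}-p_\sigma\|\le\nu\, d(p_\sigma,M_j).$$

All these points lie within $(2+\mu)^m\|x-\bar x\|$ of $\bar x$. The construction is therefore possible on a neighborhood of $\bar x$ which does not depend on $\nu$.

Let $z_\sigma$ be the mean of the points $p_{\sigma j}$, $j\notin\sigma$. Averaging over all $\sigma$ of length $k<m$ and all $j\notin\sigma$, define

$$r_k=\mathbb E\|p_{\sigma j}-p_\sigma\|^2,\qquad v_k=\mathbb E\|p_{\sigma j}-z_\sigma\|^2,\qquad a_k=\mathbb E\|z_\sigma-p_\sigma\|^2.$$

Then $r_k=v_k+a_k$. Write $q=m-k$, and let $i,j,l$ range over distinct indices outside $\sigma$. Since $p_{\sigma i}\in M_i$, for $q\ge2$ we have

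$$r_{k+1}\le\nu^2\,\mathbb E\|p_{\sigma j}-p_{\sigma i}\|^2=\frac q{q-1}\,2\nu^2v_k. \tag{5.1}$$

For $q\ge3$, we also have $r_{k+2}\le\nu^2\,\mathbb E\|p_{\sigma jl}-p_{\sigma i}\|^2$. Extending the average over $i$ to all $q$ indices outside $\sigma$ costs at most a factor $q/(q-2)$. The extended average equals $v_k+v_{k+1}+\mathbb E\|z_{\sigma j}-z_\sigma\|^2$. Moreover,

$$\|z_{\sigma j}-z_\sigma\|^2\le t\|p_{\sigma j}-z_\sigma\|^2+\frac t{t-1}\|z_{\sigma j}-p_{\sigma j}\|^2.$$

Consequently,

$$r_{k+2}\le\frac q{q-2}\,\nu^2\Big((1+t)v_k+v_{k+1}+\frac t{t-1}a_{k+1}\Big). \tag{5.2}$$

Multiply (5.1), written for $k+1$, by $1/(t\nu^2)$, and multiply (5.2) by $\rho^2(t-1)/(t\nu^2)$. These weights sum to $1$. Adding the results and putting $\beta=(t^2-1)/t$, we obtain

$$r_{k+2}\le\frac q{q-2}\big(\rho^2(r_{k+1}+\beta v_k)-\beta v_{k+1}\big).$$

Thus $\Psi_k=r_{k+1}+\beta v_k$ satisfies

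$$\Psi_{k+1}\le\frac{m-k}{m-k-2}\,\rho^2\Psi_k\qquad(0\le k\le m-3).$$

The product of all these fractions is $m(m-1)/2$. By (5.1) and $\beta\le t$, we also have $\Psi_0\le\frac{2m}{m-1}\rho^2r_0$. Hence $r_k\le m^2\rho^{2k}r_0$ for all $k<m$. Since $p_\sigma\in M$ when $\sigma$ has length $m$,

$$d(x,M)\le\sum_{k=0}^{m-1}\sqrt{r_k}\le4m\rho^{m-1}\,\frac\nu\mu\,\varphi(x).$$

Now let $\nu\downarrow\mu$.

(ii) Take orthonormal vectors $e_\sigma$, indexed by the nonempty sequences. Put $z_\emptyset=0$ and

$$p_{\sigma j}=z_\sigma+\rho^{|\sigma|}e_{\sigma j},\qquad z_{\sigma j}=z_\sigma+t\rho^{|\sigma|}e_{\sigma j},\qquad F_j=\{p_\sigma\mid j\in\sigma\}.$$

If $\theta$ is a proper initial segment of $\sigma$, the identity $t^2=\rho^2-1$ gives

$$\|p_\sigma-z_\theta\|^2=2\rho^{2|\sigma|-2}-\rho^{2|\theta|}\ge\rho^{2|\theta|}. \tag{5.3}$$

Let $|\sigma|=k\ge1$, $j\notin\sigma$ and $j\in\tau$. If $\tau$ extends $\sigma$, then

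$$\|p_\tau-p_\sigma\|^2=\|p_\tau-z_\sigma\|^2+(t-1)^2\rho^{2k-2}\ge2\mu^2\rho^{2k-2},$$

with equality for $\tau=\sigma j$.

Otherwise, the longest common initial segment $\theta$ of $\sigma$ and $\tau$ is proper in both. The vectors $p_\sigma-z_\theta$ and $p_\tau-z_\theta$ are orthogonal, so (5.3) gives $\|p_\tau-p_\sigma\|^2\ge2\rho^{2k-2}$.

It follows that $\|p_{\sigma j}-p_\sigma\|\le\mu\, d(p_\sigma,F_j)$, so the family is $\mu$-incremental. Finally, $d(0,F_j)=1$ for all $j$, while $d(0,F)^2=2\rho^{2m-2}-1\ge\rho^{2m-2}$. Apply Lemma 2.1. □

## 6 Consequences in optimization

Repeated use of [6, Theorem 4.4] gives penalty coefficients which grow exponentially with the number of constraints. For incremental families in finite dimensions, the preceding results remove this dependence and show what must replace it. We write $K=\exp(Cn^2\ln^3(1+\mu))$ for the constant of Theorem 3.2, and $\partial$ and $N$ for the limiting subdifferential and normal cone.

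**Theorem 6.1 (penalty for an incremental family)** *Under the assumptions of Theorem 3.2, let $f$ be $\ell$-Lipschitz around $\bar x$, and let $\bar x$ be a local minimum point of $f$ on $M$. Then $\bar x$ is an unconstrained local minimum point of*

$$f+\ell K\sup_{j\in\Lambda}d(\cdot,M_j).$$

*If $\Lambda$ is finite, there are $u_j^*\in N(M_j,\bar x)$ with*

$$-\sum_ju_j^*\in\partial f(\bar x),\qquad\sum_j\|u_j^*\|\le\ell K.$$

**Proof.** By Clarke's penalization principle [5, Proposition 2.4.3], $f(x)+\ell d(x,M)\ge f(\bar x)$ for $x$ near $\bar x$. Theorem 3.2 then gives the first assertion.

For finite $\Lambda$, apply the Fermat rule together with the sum and maximum rules for locally Lipschitz functions [12, Theorems 3.36 and 3.46]. They give numbers $\alpha_j\ge0$, with sum $1$, such that

$$0\in\partial f(\bar x)+\ell K\sum_j\alpha_j\,\partial d(\cdot,M_j)(\bar x).$$

Every element of $\partial d(\cdot,M_j)(\bar x)$ belongs to $N(M_j,\bar x)$ and has norm at most $1$. □

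**Proposition 6.2** *Let $\ell>0$, and consider the family constructed for Theorem 4.3 in Euclidean $\mathbb R^n$. There is an $\ell$-Lipschitz function $f$, minimized on $M$ at $0$, such that $0$ can be a local minimum point of $f+P\sum_jd(\cdot,M_j)$ only if*

$$P\ge\ell\exp\big(c\,n^2\ln^3(1+\mu)\big).$$

*If $n\ge2$ and $n\ln(1+\mu)$ is at least the absolute constant $H_0$, then $f$ can be taken linear.*

**Proof.** Take $f=-\ell d(\cdot,M)$ and evaluate the penalized function at the points $x_i$.

Under the additional assumptions, $F=\{p_\omega\}$, and we may choose $e\perp p_\omega$ in Lemma 2.1. The linear function $f(y)=\ell\langle y,p_\omega\rangle/\|p_\omega\|$ then vanishes on $M$ and satisfies $f(x_i)=-\ell d(x_i,M)$. The same evaluation applies. □

## 7 Concluding remarks

How far the iterated estimates of [6] can be improved depends on the orderings along which the metric condition is known. With one ordering, (2.1) is exact. With all orderings, the base $1+\mu$ drops to exactly $\rho$ in Hilbert spaces. In Euclidean $\mathbb R^n$ the dependence on the number of sets disappears, and the logarithm of the worst constant has order $n^2\ln^3(1+\mu)$.

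We have not optimized $c$, $C$ or the factor $4m$. For $\mu<6^4$, the lower bound of Theorem 4.3 is proved only for the Euclidean norm. Our examples are nonconvex, and they establish sharpness for error bounds and penalty parameters only. Whether the multiplier estimate in Theorem 6.1 can be substantially improved is left open.
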